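# How Many Examples Does a Temporalised Ontology-Mediated Query Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under ontologies with containment reduction, a uniquely characterisable non-temporal query needs just one positive example, but possibly exponentially many negative ones. We show that this picture is reversed for *floating* temporal path queries, those that begin with 'eventually'. Any characterisation of such a query can be compressed to one with a single negative example. For the until-free queries that are characterisable by the known transfer theorem, we determine the least number of negative examples exactly and show that three positive examples suffice. With until, no constant number of positive examples does. We also show that every finite class C of floating until-free queries can be learned with at most 5 log₂|C| + 2 membership queries. For ELI queries under DL-Lite_H or DL-Lite_F⁻, given a positive example, these membership queries can be taken of polynomial size.

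## 1. Introduction

Unique characterisations by examples and exact learning algorithms are known for conjunctive queries [1], for queries mediated by description logic (DL) ontologies [2], and for temporal path queries [3]. Jung, Ryzhikov, Wolter and Zakharyaschev [4, 5] connected the last two settings by transfer theorems. Their starting point is that one positive example is enough for a non-temporal query, and they observe that this already fails for ◇A. The number of examples in their temporal characterisations grows with the query and depends on the ontology. This number matters to a user who has to inspect the examples, and it governs the complexity of temporal fitting problems [6]. We ask *how many examples, and how many membership queries, are really needed after temporalisation*. The first number is the teaching dimension [7].

Let O be a satisfiable ontology and Q a class of unary conjunctive queries that contains ⊤ and ⊥ and is closed under ∧. The main example is the class ELIQ of ELI-concepts. Containment ⊨, equivalence ≡ and satisfiability are always meant wrt O. A query *fits* a pair E = (E⁺, E⁻) of finite sets of examples if it is true in all members of E⁺ and in no member of E⁻. The pair *characterises* q within a class if, up to ≡, q is the only query of the class that fits it. Examples inconsistent with O satisfy every query and are ignored. All proofs are in the appendices.

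**Non-temporal case.** A *letter* is a pointed data instance consistent with O. A query is *true* in a letter if the distinguished individual is a certain answer. We write α ≈ β if the same Q-queries are true in α and β.

Throughout, O admits *containment reduction* [4]. Thus, each satisfiable r ∈ Q has a letter r̂ in which exactly the consequences of r are true. The *blank* letter ∅ has no atoms and satisfies only queries equivalent to ⊤. We also assume that renaming individuals and adding isolated ones changes no answers. These assumptions hold for ALCHI and for the DL-Lite dialects below.

A *witness set* for a satisfiable r is a set of letters, all falsifying r, such that every strictly weaker Q-query is true in one of them. Let ν(r) be the least size of a witness set. This is the least number of negative examples in a characterisation of r within Q; in particular, ν(⊤) = 0. We use two known results.

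- In DL-Lite_H and DL-Lite_F⁻, every satisfiable ELIQ r has a computable *frontier* of polynomial size [2]. This is a set of strictly weaker ELIQs such that every strictly weaker ELIQ follows from one of them. (DL-Lite_F⁻ forbids B ⊑ ∃R when R⁻ is functional.)
- For a finite signature σ, ALCHI-ontologies in σ have *general split-partners* within the class Q^σ of σ-ELIQs [4, Theorem 3]. That is, for each finite Θ ⊆ Q^σ there is a finite set S(Θ) of pointed instances such that t ∈ Q^σ is true in one of them iff t entails no member of Θ.

In both cases ν is finite, but it can be large. A standard example (cf. [8, 2]) is the EL-ontology

O_k = {A_i ⊓ B_i ⊑ G, G ⊑ A_i, G ⊑ B_i | 1 ≤ i ≤ k}.

The 2^k conjunctions that pick one of A_i, B_i for each i form a frontier of G, and any two of them jointly entail G. So ν(G) = 2^k.

**Temporalisation.** A temporal example is a non-empty finite *word* of letters, implicitly followed by blanks. As in [5], a Q-query holds at a position if it is true in the letter there. A *path query*, evaluated at position 0, has the form

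r₀ ∧ o₁(r₁ ∧ o₂(r₂ ∧ … ∧ o_m r_m)).

Here r_i ∈ Q, and each o_i is ○ (next), ◇ (later), ◇_r (now or later), or l U with l ∈ Q (strict until). Following [4], LTL_p^{○◇◇r}(Q) is the class of *until-free* path queries, LTL_p^{○◇}(Q) also excludes ◇_r, and LTL_p^U(Q^σ) uses only U. Note that ○ is ⊥ U and ◇ is ⊤ U.

Call a path query *floating* if it is satisfiable, is not equivalent to ⊤, and is equivalent to a path query ◇q or ◇_r q. Such queries search a log for a pattern.

**Theorem 1.** *(i) Let a floating path query q fit E, where E⁺ ≠ ∅. Then there are words P and N, of length polynomial in the sizes of q and E, such that q fits (E⁺ ∪ {P}, {N}) and every path query that fits this pair also fits E.*

*(ii) If O is a σ-ontology with general split-partners within Q^σ, then every floating query in LTL_p^U(Q^σ) has a characterisation within this class with one negative example.*

By (i), a floating query that is characterisable within any class of path queries is characterisable there with one negative example. The letters of P and N are blanks, letters from E⁻, and letters r̂ for conjunctions r of at most two Q-queries from q. So, for the DLs above, polynomial size is preserved. Part (ii) applies to ELIQs under every ALCHI-ontology.

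To count examples for queries that need not be floating, we use the normal form of [3, 5], extended to U. A *block* is an expression u = r₀ l₁\* r₁ … l_k\* r_k with satisfiable *entries* r_j ∈ Q and *loops* l_j ∈ Q, l_j ≢ ⊤. Loops ⊥ are omitted. We set |u| = k + 1 and û = r̂₀…r̂_k. An *occurrence* of u consists of positions p₀ < … < p_k such that r_j holds at p_j and l_j holds strictly between p_{j−1} and p_j.

A *match* of an expression

q = u₀ [g₁] u₁ … [g_n] u_n, with *gaps* g_i ∈ ℕ,

consists of occurrences of its blocks such that u₀ starts at 0 and u_i starts at least g_i steps after u_{i−1} ends. The expression is true in a word if it has a match there. It is *normal* if the following hold.

- **(n1)** For i ≥ 1, the first and last entries of u_i are not equivalent to ⊤. The same holds for the last entry of u₀, unless u₀ = ⊤.
- **(n2)** Suppose g_i = 0, e is the last entry of u_{i−1}, and f is the first entry of u_i. Then e ∧ f is satisfiable; e ⊭ f if |u_i| = 1; and f ⊭ e if |u_{i−1}| = 1 and i > 1.

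Every satisfiable path query has a normal form. Cut it at each ◇ and ◇_r, and then repeatedly absorb outer ⊤-entries into gaps, delete redundant one-entry blocks, and raise unsatisfiable gaps 0 to 1. If ◇_r is not used, all gaps are positive. The query is floating iff u₀ = ⊤ and n ≥ 1.

An until-free normal form is *safe* if no u_i with i ≥ 1 is a single entry equivalent to a conjunction of two strictly weaker Q-queries. A query is safe if it has such a normal form. By [4, Theorem 5], if ν is finite on Q, then exactly the safe queries are characterisable within LTL_p^{○◇◇r}(Q).

**Theorem 2.** *Let q = u₀[g₁]…[g_n]u_n be normal and until-free, with u₀ = r₀…r_k and ν(r) < ∞ for all entries r. Suppose that q ∈ C = LTL_p^{○◇}(Q), or that this normal form is safe and C = LTL_p^{○◇◇r}(Q). Then the least number of negative examples in a characterisation of q within C is*

ν(r₀) + … + ν(r_k) + min(n, 1).

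*It is attained with at most three positive examples. Two suffice if the blocks can consistently be placed at distances exactly g₁, …, g_n, which is always so in LTL_p^{○◇}(Q). One suffices iff n = 0.*

As a consequence, under any ALCHI-ontology, every safe floating query over ELIQ is characterised by four examples. Every floating query in LTL_p^{○◇}(ELIQ) needs exactly three within that class. For instance, ○G needs 2^k negative examples wrt O_k, whereas ◇G needs one. That one example must have at least 2^k letters, so the saving is in number and not in total size.

The bound on positive examples can neither be lowered nor extended to U.

**Theorem 3.** *(i) Wrt {A ⊑ T, C ⊑ T, A ⊓ C ⊑ ⊥}, the safe query ◇_r(A ∧ ◇_r(B ∧ ◇_r C)) needs three positive examples within LTL_p^{○◇◇r}(ELIQ).*

*(ii) Let O be empty and let Q consist of conjunctions of concept names. For each k ≥ 1, there are σ and a floating query of temporal depth k + 3 that needs at least k positive examples within LTL_p^U(Q^σ).*

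The closest earlier results concern plain strings. Bayeh, Gao and Zilles [9] obtained constant teaching dimension for regular patterns over large alphabets. Gao [10, Lemma 2] built one negative string that excludes all proper subsequences of a subsequence pattern, and our word N develops his interleaving. Neither setting has entailment or inconsistency between letters, overlapping blocks, or loops. The blank-separated word P comes from [3].

**Learning.** In Angluin's model [8], a *membership query* asks whether the target is true in a given word. Any strategy for a class C of pairwise inequivalent queries needs at least log₂|C| of them in the worst case. A small teaching dimension does not in general make this bound attainable. For floating until-free queries, it is attainable up to a constant factor, whatever the class and the ontology.

**Theorem 4.** *Let C be a finite set of floating queries in LTL_p^{○◇◇r}(Q).*

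*(i) Any target in C can be identified with at most 5 log₂|C| + 2 membership queries.*

*(ii) Suppose Q = ELIQ, O is in DL-Lite_H or DL-Lite_F⁻, and a positive example D is given. Then these membership queries can be chosen of size polynomial in the sizes of O, D and the largest query in C.*

Part (i) needs neither safety nor finiteness of ν, and it covers cyclic conjunctive queries. Both restrictions on C are necessary. Wrt O_k, separating ○G from the 2^k queries ○t with t in the frontier above takes 2^k membership queries. The proof of Theorem 3(ii) gives k + 1 floating queries with U that take k.

**Theorem 5.** *Suppose ν(r) < ∞ for all satisfiable r ∈ Q. A floating until-free target q_T of unknown bit length |q_T| can be identified with O(|q_T|) membership queries in each of the following cases:*

*(i) q_T is known to be safe;*

*(ii) the temporal depth of q_T is known;*

*(iii) q_T is known to be in LTL_p^{○◇}(Q).*

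*Under the assumptions of Theorem 4(ii), the membership queries can be chosen of size polynomial in the sizes of O, D and q_T.*

The linear bound is optimal as soon as Q contains a satisfiable r ≢ ⊤, since blocks over {r, ⊤} already give exponentially many targets. The three cases are those of [4, Theorem 7], which gives polynomially many membership queries under Horn ontologies with polysize frontiers. For floating targets, Theorem 5 makes this number optimal under DL-Lite_H and DL-Lite_F⁻. It gives the same number under all ALCHI-ontologies, where O_k shows that long membership queries are unavoidable. Polynomial bounds for related classes of string languages can be found in [11].

We bound queries and not running time. Our strategies are algorithms whenever query answering is decidable and the letters r̂ are computable. Theorem 5 also needs computable finite witness sets and, in case (i), a test for safety. The proof combines majority votes with small certificates, as in [12], and with the doubling of cycles used in [1, 2]. The new step is to find certificates of constant size.

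**Outlook.** We do not know whether polynomially many positive examples always suffice for queries with U. It also remains open whether the bound of Theorem 5 can be met in polynomial time for DL-Lite.

## A. Pieces and Links

We extend ≈ to words letter by letter, and we identify until-free blocks whose corresponding entries are equivalent. Fix b ≥ 1. For non-empty words x₀, …, x_m, called *pieces*, put

⟨x₀, …, x_m⟩ = x₀ ∅^b x₁ ∅^b … ∅^b x_m.

Lists of pieces may be inserted between the brackets. A normal query is *short* if all its block lengths and gaps are at most b. By (n1), a normal query that is true in a word of length b is short.

We use three facts about matches of a normal query p in ⟨x₀, …, x_m⟩.

- **(P1)** If all blocks have length at most b, then each lies within one piece, and the initial block lies in x₀. Indeed, a blank satisfies no loop, so by (n1) an occurrence that meets two pieces has at least b + 2 entries.
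- **(P2)** If p is short, the gap between consecutive blocks placed in different pieces is automatically respected.
- **(P3)** Suppose a block u lies in a piece x ≈ û, and either u is the initial block or x is not the first piece. Then no other block lies in x. Indeed, u fills x, so a neighbour in x would be a single entry at gap 0 entailed by the adjacent entry of u. This contradicts (n2).

Let u₀, …, u_n be blocks. A *link* m_i between u_{i−1} and u_i is one of the following lists of pieces.

- For t ≥ 1, the *t-link* is the single piece û_{i−1} ∅^{t−1} û_i.
- The *0-link* is the single piece in which û_{i−1} and û_i overlap in one position. That position carries r̂, where r is the conjunction of the two entries meeting there. This link exists only if r is satisfiable.
- The *neutral link* is (û₀) if i = 1. For i > 1, it is (û_i) if û_{i−1} ≈ û_i, and (û_i, û_{i−1}) otherwise.

There are no t-links for t < 0. The *standard link* m_i of a normal query is its (g_i − 1)-link if that exists, and the neutral link otherwise.

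**Lemma 6.** *Let p = u₀[g₁]…[g_k]u_k… be short, with k ≥ 1. For 1 ≤ i ≤ k, let m_i be the neutral link or a t-link with t < g_i, and let Y_i be a list of pieces in none of which u_i occurs. Then every match of p in ⟨m₁, Y₁, …, m_k, Y_k, Z⟩ puts u_k in the list Z.*

*Proof.* We first show that u_{i−1} and u_i cannot both lie in m_i. A t-link with t < g_i is too short for them. In a neutral link they cannot share a piece, by (P3). So the link would be (û_i, û_{i−1}), with u_{i−1} occurring in û_i and u_i occurring in û_{i−1}. This forces equal lengths and equivalent entries. But then û_{i−1} ≈ û_i, and the link has only one piece.

Now u₀ lies in m₁. If u_{i−1} lies in m_i or later, then u_i lies neither in m_i nor in Y_i, and so lies after Y_i. The claim follows by induction. ∎

Let P = ⟨û₀, …, û_n⟩. A match of a short query p in P divides the blocks of p into consecutive, possibly empty *segments* S₀, …, S_n, where S_i lies in û_i. Given links m_i and lists Y_i, put

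N_k = ⟨m₁, Y₁, …, m_k, Y_k, û_{k+1}, …, û_n⟩.

**Lemma 7.** *In this situation, p is true in N_k if one of the following holds for some i with 1 ≤ i ≤ k:*

*(1) S_i is empty or can be matched, with its gaps, in the pieces of Y_i;*

*(2) S_{i−1} and S_i are non-empty, m_i is a t-link, and the gap of p between them is at most t.*

*Proof.* The link m₁ begins with a copy of û₀. Each m_j with j > 1, and each t-link m_j, contains copies of both û_{j−1} and û_j. In a copy, a letter may have been strengthened.

For j < i, move S_j to the copy of û_j in m_{j+1}. For j > i, move S_j to the copy in m_j, or to û_j if j > k. Move S_i to Y_i in case (1), and to the copy of û_i in m_i in case (2). The order of the blocks is preserved. The gaps between segments are respected by (P2) and, in case (2), by the bound t. ∎

The next lemma tests with two words whether many gaps have their least values. The obstacle is that placing all blocks as closely as possible may be inconsistent.

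Let q = u₀[g₁]…[g_n]u_n be short and until-free, and let J ⊆ [1, n]. Join u_{i−1} and u_i into one group whenever i ∈ J. Turn each group into a piece by placing its blocks at distances exactly g_i. Each position carries r̂, where r is the conjunction of the entries placed on it. If all these conjunctions are satisfiable, let D_J be the word ⟨…⟩ formed from these pieces.

**Lemma 8.** *There are J₁, J₂ with union [1, n] such that the following holds for all k ≤ n, c ∈ {1, 2} and J = J_c ∩ [1, k]. The word D_J is defined. Moreover, let p be normal, with the same blocks as q and with gaps g′_i ≥ g_i for i ≤ k. If p is true in D_J, then g′_i = g_i for all i ∈ J. The converse holds if p is short.*

*If D_{[1,n]} is defined, one can take J₁ = J₂ = [1, n].*

*Proof.* An interval [s, t] ⊆ [1, n] groups the blocks u_{s−1}, …, u_t. Call it *closed* if its piece is consistent and neither of the following holds:

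- s > 2, g_{s−1} = 0, and u_{s−2} is a single entry true in the first letter of the piece;
- t < n, g_{t+1} = 0, and u_{t+1} is a single entry true in the last letter of the piece.

Every i belongs to a closed interval. Indeed, the piece of [i, i] is consistent by (n2), and extending an interval to include an offending block does not change its piece up to ≈.

Choose an inclusion-minimal cover I₁, …, I_m of [1, n] by closed intervals, ordered from left to right. If D_{[1,n]} is defined, choose [1, n] alone. Each I_j contains an index that belongs to no other interval, and this index separates I_{j−1} from I_{j+1}. Let J₁ and J₂ be the unions of the odd- and even-numbered intervals.

The groups of D_J are then single blocks and *proper* groups. The proper groups come from closed intervals, and only the last of them may be truncated at k. Truncation only drops or weakens letters, so D_J is defined.

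Consider a match of p in D_J. By (P1), every block lies within a piece. If all blocks of a group lie in its own piece, they span that piece, since g′_i ≥ g_i on J.

Suppose some block lies to the right of its own piece. Take the last piece K for which this happens, its last block u_j, and the next piece K′. Then j ≥ 1, and u_j lies in K′ together with all blocks of K′. So u_j is a single entry, true in the first letter of K′, and g′_{j+1} = 0. If K′ comes from a single block, this contradicts (n2) for p. Otherwise j + 1 ≤ k, so g_{j+1} = 0, which contradicts closedness.

Suppose next that a block of some piece, up to and including that of the last proper group, lies to the left of its own piece. Take the first such piece K′, its first block u_{j+1}, and the preceding piece K. Then u_{j+1} lies in K together with all blocks of K. So u_{j+1} is a single entry, true in the last letter of K, and g′_{j+1} = 0. As j + 1 ≤ k, also g_{j+1} = 0. Since K is not truncated, this contradicts (n2) or closedness.

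Thus every proper group lies in its own piece, whose length forces g′_i = g_i for i ∈ J. The converse follows from (P2). ∎

## B. Proofs for Temporalisation

**Proof of Theorem 1.** (i) Write q = u₀[g₁]…[g_n]u_n in normal form, so u₀ = ⊤. Let b be the length of a member of E⁺. Take the standard links m_i. Let Y_i list all non-empty factors of words in E⁻ in which u_i does not occur. Put

P = ⟨û₀, …, û_n⟩ and N = ⟨m₁, Y₁, …, m_n, Y_n⟩.

Both words have polynomial length. The query q is true in P, and it is false in N by Lemma 6.

Let p, in normal form, fit (E⁺ ∪ {P}, {N}). Then p is short. Take the segments of a match in P. The segment S₀ consists of the initial block ⊤ alone. Since p is false in N, both conditions of Lemma 7 fail for every i. In particular, no S_i is empty.

Suppose p has a match in some D ∈ E⁻. For i ≥ 1, the factor of D spanned by S_i is not in Y_i, so it contains an occurrence of u_i. Let u₀ occur at 0. We check that these occurrences respect each g_i.

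- If m_i is the (g_i − 1)-link, the gap of p between S_{i−1} and S_i is at least g_i.
- If g_i = 0, there is nothing to check.
- Otherwise, g_i = 1 and the adjacent entries of u_{i−1} and u_i are jointly unsatisfiable. So their occurrences share no position.

Hence q is true in D, a contradiction. Thus p fits E.

(ii) By (i), it suffices to find some finite characterisation of q. We adapt the finiteness argument of [3, Theorem 4]. Let Θ consist of ⊥ and the Q-queries in q. Let Γ consist of ∅, the letters r̂ for satisfiable r ∈ Θ, and the members of all S(Θ′) with ⊥ ∈ Θ′ ⊆ Θ. The members of S(Θ′) falsify all of Θ′, so they are letters.

We claim that any p ≢ q in LTL_p^U(Q^σ) differs from q on a word over Γ. Take a word on which they differ. Since U is strict, a witness for the true query requires just one Q-query t at each position, where t = ⊤ after the witness ends.

- If the true query is q, replace each letter by the corresponding t̂. This only weakens letters, so p stays false.
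- If it is p, replace each letter α by a member of S(Θ′) that satisfies t, where Θ′ is the set of members of Θ false in α. No member of Θ becomes true, so q stays false.

Fix a positive example D for q. A query of LTL_p^U(Q^σ) that is true in D is equivalent to one whose depth is less than the length of D. The Q-queries have finitely many truth patterns on Γ, so queries of this depth define finitely many languages over Γ. For each such language other than that of q, choose a separating word and label it according to q. Together with D, these words characterise q. ∎

**Proof of Theorem 2.** *Upper bounds.* If n ≥ 1, take D₁ = D_{J₁} and D₂ = D_{J₂} from Lemma 8, for some b that makes q short. If n = 0, take D₁ = D₂ = û₀. For all further words, reset b to the length of D₁.

The positive examples are D₁, D₂ and P = ⟨û₀, …, û_n⟩. These are at most two words if D_{[1,n]} is defined, and one word if n = 0.

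Choose a smallest witness set W(r) for every entry r. A *variant* of û_i is obtained by replacing the letter of one entry r with a member of W(r). For i ≥ 1, define Y_i as follows.

- If |u_i| ≥ 2, list û_i without its last letter, then all variants of û_i, and then û_i without its first letter.
- If u_i is a single entry r, list the letters of W(r).

The block u_i occurs in no piece of Y_i. The negative examples are the words ⟨x, û₀, …, û_n⟩ for all variants x of û₀ and, if n ≥ 1, the word N = ⟨m₁, Y₁, …, m_n, Y_n⟩ with standard links. Their number is as claimed. The query q fits all these examples, by construction and Lemma 6.

Let p ∈ C, in normal form, fit them too. It is short, being true in D₁. Take the segments of a match in P.

If the initial block of p is not u₀, it has a strictly weaker entry or is shorter. In the latter case r_k ≢ ⊤, so W(r_k) ≠ ∅. In both cases it occurs at the start of some variant x of û₀. Leaving the other blocks in the copy of P, we obtain a match of p in ⟨x, û₀, …, û_n⟩, which is impossible. So the initial block is u₀, and by (P3) it is all of S₀.

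Let i ≥ 1, and suppose S_i is non-empty and has no block equal to u_i. We show that S_i can be matched in Y_i.

Suppose first that |u_i| ≥ 2. The blocks that avoid the last position of û_i go to the first piece of Y_i. At most one block covers all of û_i; it has a strictly weaker entry and goes to a suitable variant. The remaining blocks avoid the first position and go to the last piece. Order and gaps are preserved.

Suppose now that u_i is a single entry r. Then S_i consists of strictly weaker entries at one position. If C = LTL_p^{○◇}(Q), there is just one of them. If the normal form is safe, their conjunction is still strictly weaker than r. In both cases, they hold together in a letter of W(r).

Since p is false in N, Lemma 7(1) and (P3) now show that every S_i is the single block u_i.

Let g′_i be the gaps of p. If g′_i < g_i, then the (g_i − 1)-link exists; for g_i = 1 this follows from (n2) for p. Lemma 7(2) would then make p true in N. So g′_i ≥ g_i for all i, and Lemma 8 gives equality. Thus p and q have the same blocks and gaps.

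*Lower bounds.* Let E characterise q within C. For j ≤ k, let E_j be the set of negative examples in which r_j is the only entry of u₀ that fails at its position. These sets are disjoint.

Replacing r_j by a strictly weaker t gives a query strictly weaker than q, as the word P with t̂ at position j shows. This query must be true in some negative example. That example belongs to E_j and satisfies t at position j. So the letters at position j in E_j form a witness set for r_j, and |E_j| ≥ ν(r_j).

If n ≥ 1, then q is false in û₀ by (P1) and (P3). So u₀ is strictly weaker than q and is true in some negative example. That example belongs to no E_j.

Finally, suppose n ≥ 1 and E⁺ ⊆ {D}, where q is true in D. Let q′ be the ○-query that requires the entries of q at the positions of one match in D. Then q′ is true in D and entails q, so it fits E. It is false in û₀, and hence false in P when b is at least the length of D. Thus q′ ≢ q, a contradiction. ∎

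**Remark 9.** For floating q, any finite witness sets give a characterisation with at most four examples. These have polynomial size if the witness sets and the letters r̂ do.

Safety is not needed for a characterisation within the until-free queries of temporal depth at most d. A non-initial segment then has at most d blocks, so it suffices to repeat the list W(r) d times whenever u_i is a single entry r.

The proof also shows that, when ν is finite, all until-free normal forms of a safe query have the same blocks and gaps.

**Proof of Theorem 3.** (i) Let q be the given query. The strictly weaker consequences of A, B or C are equivalent to ⊤ or T, so q is safe. Consider

- q₁ = ◇_r(A ∧ ◇(B ∧ ◇_r C)),
- q₂ = ◇_r(A ∧ ◇_r(B ∧ ◇C)),
- q₃ = ◇_r(A ∧ ◇_r(B ∧ T ∧ ◇_r C)).

All three entail q. They fail in the positive examples {A,B}{C}, {A}{B,C} and {A}{B}{C}, respectively. So each must be excluded by a positive example.

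A match of q puts A, B, C at positions x ≤ y ≤ z with x < z. If x < y < z, then q₁ and q₂ hold. If x = y, then q₂ and q₃ hold. If y = z, then q₁ and q₃ hold. So each positive example excludes at most one of the three.

(ii) Put c_j = A ∧ B ∧ C₁ ∧ … ∧ C_j and l_j = c_{j−1} ∧ L. Let q = ⊤ [1] u, where

u = A B c₀ l₁\* c₁ … l_k\* c_k.

Let q_j result from replacing l_j by ⊥. Then q_j ⊨ q.

The query q is true in ∅ {A} {B} ĉ₀ … ĉ_{j−1} l̂_j ĉ_j … ĉ_k. In this word, an occurrence of u must start at position 1 and end at the last position. So it has exactly one loop position. If that position belongs to l_i, it is position i + 3 and satisfies L, whence i = j. Thus q_j is false in this word, and q_j ≢ q.

Now take a match of q in any word, and let s be its number of loop positions. If s ≤ 1, all but at most one of the q_j are true. Suppose s ≥ 2. Counting from the start of the occurrence, c_j is placed at offset at most s + 2 + j, and it holds from there to the end of the occurrence. Also, A and B hold from offset 2 to the end. So the offsets s, …, s + k + 2 form an occurrence of u with no loop position, and all q_j are true.

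Each positive example therefore excludes at most one q_j, and negative examples exclude none. ∎

## C. Proofs for Learning

Put the queries of C in normal form and remove duplicates up to equivalence. Choose b such that all are short. Let d ≥ 1 bound their numbers of non-initial blocks, and let T be the set of their entries. The learner maintains the set V ⊆ C of *candidates* that agree with the answers so far. It first determines the blocks of the target and then the gaps.

A *descent system* is a finite set Γ of letters with sets F(α) ⊆ Γ, for α ∈ Γ, such that:

- **(d1)** the relation β ∈ F(α) has no cycles;
- **(d2)** if t ∈ T is true in α but in no member of F(α), then α ≈ t̂.

We also require a list X₀ of pieces over Γ, of length at most b, such that every non-initial block of a candidate occurs in one of them.

Such data always exist. Take Γ = {t̂ | t ∈ T}, let F(t̂) consist of the letters of the strictly weaker members of T, and let X₀ list the words û for all non-initial blocks u.

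Call a word *heavy* if more than 3/4 of the candidates are true in it, *light* if fewer than 1/4 are, and *balanced* otherwise.

**Lemma 10.** *Either there is a balanced word, or there are a heavy word P and a light word N such that all candidates true in P and false in N have the same sequence of blocks. These words are over Γ ∪ {∅}. Their length is polynomial in b, d, |X₀| and the largest |F(α)|.*

*Proof.* All words considered below obey the length bound, so we may assume that none of them is balanced.

A *reduction* of a piece x is obtained by deleting its first or last letter, if x has at least two letters, or by replacing one letter α with a member of F(α). A non-initial block u of a candidate is *critical* for x if it occurs in x but in no reduction of x. In that case u has the length of x, and x ≈ û by (d2). So x has at most one critical block.

Let Y(x) be the list of reductions of x, repeated d times. Any sequence of at most d blocks, each occurring in some reduction of x, can be matched in Y(x) by using one repetition per block.

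*Descent.* Identify a list X = (x₁, …, x_n) with the word ⟨∅, x₁, …, x_n⟩. Let X^i result from replacing x_i by Y(x_i). Start with X₀ repeated d times, where every candidate is true. Apply the following rules for as long as possible.

- If n ≥ 2d, fix a match for each candidate true in X. Some x_i is used by at most half of these matches; delete it. More than 3/8 of all candidates remain true, so the new list is heavy.
- If n < 2d and some X^i is heavy, replace X by X^i.

Each step replaces a piece by zero or more of its reductions. By (d1), the process terminates, as the multiset ordering is well-founded [13].

At the end, X is heavy and all X^i are light. Also n ≥ 1, since no candidate is true in a blank word. Every x_i has a critical block u_i, for otherwise all candidates true in X would be true in X^i.

We may therefore take x_i as û_i and regard X as P = ⟨û₀, …, û_n⟩, with u₀ = ⊤. Form the words N_k of Appendix A with neutral links and Y_i = Y(x_i).

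*Claim 1. A candidate that is true in P and false in N_k begins with the blocks u₀, …, u_k. If k = n, it has no others.*

By Lemma 7(1), each segment S_i with 1 ≤ i ≤ k contains the critical block u_i. By (P3), it contains nothing else.

*Claim 2. For k ≥ 2, a candidate that is true in P and N_k but false in N_{k−1} is true in X^k.*

By Claim 1, the candidate begins with u₀, …, u_{k−1}. Take a match in N_k. By Lemma 6, u_{k−1} lies in m_k or later.

Suppose a later block v lies in m_k. Then u_{k−1} also lies in m_k, and by (P3) not in its last piece. So m_k = (û_k, û_{k−1}), and u_{k−1} lies in û_k. As u_{k−1} has no loops, every block that occurs in û_{k−1} also occurs in û_k. Thus v occurs in û_k.

Moreover, v ≠ u_k. Indeed, u_k cannot share û_k with u_{k−1}, by (P3). Nor can it occur in û_{k−1}, as this would give û_{k−1} ≈ û_k. Hence v occurs in a reduction of x_k.

So all blocks after u_{k−1} that lie in m_k or Y_k can be matched in Y_k. Put u₀, …, u_{k−1} in their own pieces, and leave the remaining blocks in û_{k+1}, …, û_n. This is a match in X^k, which proves Claim 2.

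The word N₁ is X¹, which is light. Suppose N_{k−1} is light and N_k is heavy. On each of the four words P, N_k, N_{k−1} and X^k, fewer than a quarter of the candidates disagree with the majority. So some candidate agrees with it on all four, contrary to Claim 2. By induction, N = N_n is light, and Claim 1 completes the proof. ∎

**Lemma 11.** *If |V| ≥ 2 and all candidates have the same blocks u₀, …, u_n, then five membership queries suffice to discard at least half of V. Their length is polynomial in b and n.*

*Proof.* Let g′ be the gap vector of the target. By Lemmas 6 and 7 with empty lists Y_i, the target is true in ⟨m₁, …, m_n⟩ iff some m_i is a t-link with g′_i ≤ t. If the t-link at i does not exist, then g′_i > t for every candidate. So one membership query decides any conjunction of conditions g′_i > t_i.

Let h₁, …, h_k be the longest prefix shared by the gap vectors of more than half of V. Then 0 ≤ k < n. One query decides whether g′_i ≥ h_i for all i ≤ k. If so, two more decide whether equality holds for all i ≤ k, by Lemma 8 applied to a candidate with this prefix. If the target does not have the prefix, more than half of V is discarded.

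Otherwise, let t be a median of the (k + 1)-th gaps of the candidates with the prefix. Two queries decide whether g′_{k+1} is less than, greater than, or equal to t. In the first two cases at most half of V remains, by the choice of t. In the third, the same holds by the maximality of k. ∎

**Proof of Theorem 4.** (i) Apply Lemma 10 repeatedly. Asking a balanced word leaves at most 3/4 of V. If Lemma 10 gives P and N instead, ask both. Either fewer than 1/4 of the candidates remain, or all remaining candidates have the same blocks. In the latter case, continue with Lemma 11.

The round that fixes the blocks costs two queries. Every other round that shrinks V by a factor f costs at most 5 log₂ f queries. The total is at most 5 log₂|C| + 2.

(ii) Discard the candidates that are false in D, and let X₀ list the factors of D of length at most b. The letters used in Lemma 11 have polynomial size. So it suffices to give a descent system that contains the letters of D and in which all letters and all sets F(α) have polynomial size.

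Let s bound the number of atoms in the members of T. We regard a letter as a set of concept and role atoms with a distinguished individual a, up to isomorphism.

Over consistent data, certain answers in these dialects are obtained by chasing with the positive inclusions, each of which has a single body atom [14]. This has three standard consequences.

- Homomorphisms between letters preserve the truth of ELIQs.
- A member of T that is true in a letter is true in a subinstance with at most s atoms.
- A covering of a letter, that is, an instance with a locally bijective homomorphism onto it that preserves and reflects concept names, is consistent and satisfies the same ELIQs.

Let Γ consist of all letters over the signature of O and D with at most M atoms. Here M ≥ 2s is a polynomial bound that covers the letters of D and all t̂ with t in the frontier of a satisfiable ELIQ with at most s atoms. Define F(α) by the first applicable rule.

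1. If α has more than s atoms, F(α) consists of all results of deleting one atom.
2. If a proper subinstance satisfies the same ELIQs as α, F(α) consists of one such subinstance.
3. If the undirected multigraph of role atoms of α has a cycle, choose an atom R(c, e) on it. Take α together with a disjoint primed copy, and replace R(c, e), R(c′, e′) by R(c, e′), R(c′, e). Then F(α) consists of the resulting covering α′.
4. Otherwise, α is a tree, so α ≈ r̂ for an ELIQ r with at most s atoms. Then F(α) consists of the letters t̂ for t in the frontier of r.

In cases 3 and 4, the failure of rule 2 implies that α is connected and that every endomorphism fixing a is an automorphism.

Consider (d2). In cases 1–3, every t ∈ T that is true in α is true in some member of F(α). In case 4, a consequence of r that follows from no member of the frontier is equivalent to r.

Consider (d1). In cases 1–3, each member of F(α) maps homomorphically to α. In case 4, each member satisfies strictly fewer ELIQs. So a cycle could use only rules 1–3. As rules 1 and 2 decrease size, it would contain a step from some α to α′ by rule 3.

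The remaining steps of the cycle give a homomorphism from α to α′. Its composition with the projection is an automorphism of α. Precomposing with the inverse of that automorphism gives a homomorphism from α to α′ that sends each individual x to x or x′. Since α remains connected without R(c, e), all individuals go to the same copy. But then R(c, e) has no image, a contradiction. ∎

**Proof of Theorem 5.** For s = 1, 2, 4, …, let C_s be the set of floating queries of the promised kind with bit length at most s. Run the strategy of Theorem 4 on C_s, abandoning the round if no candidate is left. This takes O(s) membership queries, whether or not the target is in C_s.

If the round ends with a candidate h, ask the at most four examples that characterise h by Theorem 2 and Remark 9. If all answers agree with h, then h ≡ q_T and we stop.

We stop at the latest in the first round with s ≥ |q_T|, so the total number of membership queries is O(|q_T|). In the DL-Lite case, Theorem 4(ii) bounds the size of the queries in each round, and frontiers supply witness sets of polynomial size for the final tests. ∎
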